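# A Robbins–Monro algorithm for NAR processes with hidden Markov switching: optimal uniform rate and asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the regression functions of a nonlinear autoregression driven by a hidden Markov chain. The algorithm of Fermín, Ríos and Rodríguez reaches a critical point of a local contrast, at each fixed location, provided its iterates stay in a compact set. We replace its Monte Carlo restoration step by a spectral one. The new algorithm makes one pass through the data and needs no starting value. It recovers all the regression functions almost surely, uniformly on compact intervals, at the rate $(\log n/n)^{\beta/(2\beta+1)}$ for smoothness $\beta\ge1$. This rate is optimal even when the regimes are observed. For $\beta>1$ we also prove asymptotic normality. The curves may cross, touch or coincide on intervals. When the noise law is known, the only identifiability conditions are an invertible transition matrix and distinct regression functions. Outside an explicit degenerate case, the noise law may be unknown and may depend on the regime and on the previous observation.

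## 1. Introduction

Regressions whose coefficients follow a Markov chain go back to Goldfeld and Quandt (1973) [11]. Hamilton (1989) [13] made their autoregressive version a standard tool in econometrics. The Markov switching nonlinear autoregressive (MS-NAR) process is

$$Y_k=r_{X_k}(Y_{k-1})+e_k. \tag{1.1}$$

Here $\{X_k\}$ is an unobserved Markov chain on $\{1,\dots,m\}$ with transition matrix $A=[a_{ij}]$. The $e_k$ are i.i.d., centered, independent of the chain, and have density $\Phi$. For parametric $r_i$, the likelihood theory is given in Douc *et al.* (2004) [7].

The nonparametric problem was studied by Fermín, Ríos and Rodríguez [8]. They alternate a simulation of the hidden chain with a Robbins–Monro step on a local least-squares contrast. Their main theorem states that, for fixed $y$ and a fixed sample, averaged iterates confined to a compact set converge to a critical point $\theta^*$. They then assert that $\theta_i^*\to r_i(y)$ as the sample grows, with no rate. The journal version adds identifiability when $m$ is known, $A$ is invertible, $r_i\ne r_j$ almost everywhere, and $\Phi$ satisfies further conditions. Their sequel (2026) [9] proves a central limit theorem in the sample size when the chain is observed. Its limit theorem for the hidden case is in the number of iterations, and is centered at $\theta^*$.

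Being a critical point does not by itself imply consistency. If all regimes are assigned the same regression function, the smoothing probabilities reduce to the stationary probabilities. Hence $m$ copies of the pooled Nadaraya–Watson estimator always solve the critical point equations.

Optimal or nearly optimal rates are known for the emission densities of hidden Markov models: see De Castro *et al.* (2016) [6], Lehéricy (2018) [15] and Abraham *et al.* (2022) [1]. These results use the conditional independence of the observations given the states, which fails in (1.1). Werner *et al.* (2020) [22] obtain uniform rates for a two-component mixture of regressions with independent data. For models with autoregressive dependence, Hu and Shum (2012) [14] and Balsells-Rodas *et al.* (2026) [4] prove identification results. We know of no earlier convergence rate for the functions $r_i$ in (1.1) with hidden regimes.

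In this work we change the algorithm and prove the following.

- The estimator converges to the true curves almost surely and uniformly, with a single relabelling for all $y$, at the complete-data rate (Theorem 3.1). This rate cannot be improved (Proposition 3.1).
- The estimator is asymptotically normal as the sample size grows, including at points where curves meet.
- With known noise, it is enough that $A$ be invertible and the $r_i$ be distinct as functions. With unknown noise, we exclude only the "twin" regimes of Section 2.3. For Gaussian noise these are the parallel curves (Corollary 3.1).

Several ingredients are borrowed. The product of four matrices whose eigenvalues are cross-ratios is due to Hu and Shum [14], who assume invertibility of its factors. We show that this assumption is unnecessary here, by a dimension count in the tradition of Gilbert [10] and Alexandrovich *et al.* [2]. Separating eigenvalues by a random combination comes from Anandkumar *et al.* [3], and the use of moment matrices from Lindsay [16]. Our matrices can only be estimated at a two-dimensional rate, and we regain the one-dimensional rate by marginal integration, as in Newey [19] and Linton and Nielsen [17]. For kernel estimators as Robbins–Monro recursions, see Mokkadem *et al.* [18].

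Section 2 gives the assumptions and the properties of the model. Section 3 contains the algorithm, the main theorem and the lower bound. Section 4 gives examples, two of which show that the identifiability conditions cannot be dropped. Auxiliary proofs are collected in Appendix A.

## 2. Preliminary

### 2.1. Stability, smoothness and moments

We work in a model larger than (1.1). Let $\{(X_k,Y_k)\}_{k\in\mathbb Z}$ be a Markov chain whose kernel $Q$ is given by

$$\mathbb P(X_{k+1}=j,\ Y_{k+1}\in dv\mid X_k=i,\ Y_k=y)=a_{ij}\,q_j(y,v)\,dv,$$

and put $r_i(y)=\int v\,q_i(y,v)\,dv$. Model (1.1) is the case $q_i(y,v)=\Phi(v-r_i(y))$. An upper bound $\bar m\ge m$ is known. We write $V_{j:k}=(V_j,\dots,V_k)$, and $C$ denotes a constant that may change from line to line.

**E1** The chain is stationary with marginal law $\pi$, every regime has positive probability, and $\int\|Q^n(z,\cdot)-\pi\|_{TV}\,\pi(dz)\le C\varrho^n$ for some $\varrho<1$.

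**E2** Each $q_i$ is positive on $\mathbb R^2$.

**E3** The matrix $A$ is invertible.

The bound in E1 follows from geometric ergodicity [20]. Yao and Attali [23] give sufficient conditions for geometric ergodicity of (1.1), and these are the stability conditions used in [8].

Fix $\beta\ge1$. For a compact interval or rectangle $J$, let $\mathcal H^\beta(J)$ be the space of functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$. Its norm is $\|\cdot\|_{\beta,J}$. Such functions are Lipschitz.

**R1** For every $i$ and every compact interval $J$, we have $q_i\in\mathcal H^\beta(J^2)$, $r_i\in\mathcal H^\beta(J)$, and
$$\sup_{y\in\mathbb R}\|q_i(y,\cdot)\|_{\beta,J}<\infty,\qquad \int_{\mathbb R}\|q_i(\cdot,v)\|_{\beta,J}\,dv<\infty .$$

In (1.1), R1 holds if the $r_i$ are locally in $\mathcal H^\beta$ and $\sum_{j\in\mathbb Z}\|\Phi\|_{\beta,[j,j+2]}<\infty$. This covers Gaussian, Student and logistic noise.

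The algorithm uses a kernel $K$, bandwidths $h_k$ and an integer $\kappa\ge1$. We write $K_h=h^{-1}K(\cdot/h)$.

**K1** The kernel $K$ is Lipschitz and supported in $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for all integers $1\le j<\beta$.

**S1** Either $h_k=(\log(k+2)/(k+2))^\alpha$ with $0<\alpha\le1/3$, or $h_k=k^{-\alpha}$ with $0<\alpha<1/3$.

**M1** For $0\le j\le2\kappa-1$ we know a polynomial $\psi_j$ of degree $j$ such that $\int\psi_j(v)q_i(y,v)\,dv=r_i(y)^j$ for all $i$ and $y$.

**M2** There is $s>2/(1-\alpha)$ such that $\sup_{y\in J}\int|v|^{(2\kappa-1)s}q_i(y,v)\,dv<\infty$ for every $i$ and every compact $J$.

**Remark 2.1.** For $\kappa=1$, condition M1 requires no knowledge of the model: take $\psi_0=1$ and $\psi_1(v)=v$. In (1.1), it holds for any $\kappa$ once the noise moments up to order $2\kappa-1$ are known. The $\psi_j$ are then defined recursively by $v^j=\sum_{t=0}^j\binom jt\mathbb E(e_1^t)\psi_{j-t}(v)$.

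### 2.2. Probability density

Let $D(y,v)=\operatorname{diag}(q_1(y,v),\dots,q_m(y,v))$. Let $f(y)$ be the row vector whose entry $f_i(y)$ is the density of $(X_{k+1},Y_k)$ at $(i,y)$. By stationarity we may choose the version satisfying

$$f(v)=\int f(y)D(y,v)A\,dy\qquad\text{for all }v. \tag{2.1}$$

It is continuous by R1, and its entries are positive by E1–E3.

Define row vectors $f^{(t)}$ and column vectors $\tilde f^{(t)}$ by $f^{(0)}=f$, $\tilde f^{(0)}=\mathbf 1=(1,\dots,1)^\top$ and

$$\begin{aligned}f^{(t+1)}(x_{1:t+1};y)&=f^{(t)}(x_{1:t};x_{t+1})\,D(x_{t+1},y)\,A,\\ \tilde f^{(t+1)}(y;x_{1:t+1})&=A\,D(y,x_1)\,\tilde f^{(t)}(x_1;x_{2:t+1}).\end{aligned}$$

Put $\ell=2\bar m$. By the Markov property, the window $Y_{k-\ell:k+\ell+1}$ has the positive density

$$p(x,y,v,x')=f^{(\ell)}(x;y)\,D(y,v)\,\tilde f^{(\ell)}(v;x'),\qquad x,x'\in\mathbb R^\ell, \tag{2.2}$$

where $y$ and $v$ stand for $Y_k$ and $Y_{k+1}$.

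Let $U(y)=\operatorname{span}_x f^{(\ell)}(x;y)$ and $\tilde U(y)=\operatorname{span}_x\tilde f^{(\ell)}(y;x)$. These spaces can have dimension less than $m$ (Example 4.4). The next lemma takes the place of a rank condition.

**Lemma 2.1.** *Under E1–E3 and R1, the dimensions of $U(y)$ and $\tilde U(y)$ do not depend on $y$. Moreover $f(y)\in U(y)$, $\mathbf 1\in\tilde U(y)$, and for all $y,v\in\mathbb R$,*
$$U(v)=U(y)D(y,v)A,\qquad \tilde U(y)=AD(y,v)\tilde U(v).$$

The following lemma allows these spaces to be reached with finitely many test functions. From now on, $I$ is a compact interval of positive length.

**Lemma 2.2.** *Let $u_j:I\to\mathbb R^d$, $j\ge1$, be uniformly bounded and uniformly Lipschitz. Suppose that $S(y)=\operatorname{span}_j u_j(y)$ has constant dimension. Let $\xi_{tj}$ be independent and uniform on $[-1,1]$. Then, almost surely, for every $y\in I$ the vectors $\sum_j2^{-j}\xi_{tj}u_j(y)$, $t=1,\dots,d+1$, span $S(y)$.*

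### 2.3. Twin regimes

We call regimes $i$ and $j$ **twins on $I$** if, on $I^2$, the ratio $q_i(y,v)/q_j(y,v)$ is a function of $y$ times a function of $v$. This is an equivalence relation, and we denote its classes by $c$. Define the cross-ratio

$$\chi_i(y;x,v,v')=\frac{q_i(y,v)\,q_i(x,v')}{q_i(x,v)\,q_i(y,v')} .$$

Twins have $\chi_i=\chi_j$ on $I^4$. Conversely, suppose that $\chi_i(y;\cdot)=\chi_j(y;\cdot)$ on $I^3$ for a single $y\in I$. Fixing $v'$ shows that $q_i(x,v)/q_j(x,v)$ has product form. Thus, if $i$ and $j$ are not twins,

$$\chi_i(y;\cdot)\not\equiv\chi_j(y;\cdot)\ \text{ on } I^3,\quad\text{for every }y\in I. \tag{2.3}$$

We call $I$ **admissible** if every class has at most $\kappa$ elements and any two twins $i\ne j$ satisfy $r_i(y)\ne r_j(y)$ for all $y\in I$. For $\kappa=1$, this means that there are no twins. No separation is required between regimes that are not twins.

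**Proposition 2.1.** *Consider model (1.1) under E2 and R1, with pairwise distinct functions $r_i$. There is a compact interval $I_0$ such that, whenever $I\supseteq I_0$ and $i\ne j$ are twins on $I$, the following hold.*

*i) $r_i(y)\ne r_j(y)$ for all $y\in\mathbb R$. In particular, $I$ is admissible if $\kappa\ge m$.*

*ii) Suppose also that $\Phi$ is $C^2$, the $r_i$ are $C^1$, and $\log\Phi(u)$ is not of the log-gamma form $c_0+c_1u+c_2e^{\lambda u}$. Then $r_i-r_j$ is constant on $\mathbb R$.*

### 2.4. Kernel sums under mixing

By E1, the absolute regularity coefficients of the chain are $O(\varrho^n)$. We use this through a standard blocking bound (see Yu [24]):

(B) If $N$ random vectors depend on the chain over time intervals separated by gaps of length at least $g$, their joint law is within total variation distance $CN\varrho^g$ of the product of their laws.

Put $J=I+[-1,1]$ and $R_k=(1+|Y_{k+1}|^{2\kappa-1})\,\mathbb 1_J(Y_k)$.

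**Lemma 2.3.** *Assume E1, R1, K1, S1 and M2. For $(y,v)\in I^2$, let $T_k(y,v)$ be a real function of $Y_{k-\ell:k+\ell+1}$, Lipschitz in $(y,v)$ with constant $Ch_k^{-3}(1+R_k)$. Put $\bar T_n=\sup_{I^2}|n^{-1}\sum_{k=1}^n(T_k-\mathbb ET_k)|$. Then, almost surely:*

*i) If $|T_k|\le C$, then $\bar T_n=O\big(\sqrt{\log^3n/n}\big)$.*

*ii) If $|T_k|\le C|K_{h_k}(y-Y_k)|R_k$, then $\bar T_n=O\big(\sqrt{\log n/(nh_n)}\big)$.*

*iii) If $|T_k|\le C|K_{h_k}(y-Y_k)K_{h_k}(v-Y_{k+1})|$, then $\bar T_n=O\big(\sqrt{\log n/(nh_n^2)}\big)$.*

*In case ii) we also have*
$$\mathbb E|T_k|^a\le Ch_k^{1-a}\quad(1\le a\le s),\qquad \mathbb E|T_jT_k|\le C\quad(j\ne k). \tag{2.4}$$

## 3. Main results

### 3.1. Spectral restoration-estimation algorithm

Enumerate the boxes of $\mathbb R^d$ with rational corners as $B_1,B_2,\dots$. A *random test function* on $\mathbb R^d$ is $\sum_j2^{-j}\xi_j\mathbb 1_{B_j}$, where the $\xi_j$ are independent and uniform on $[-1,1]$.

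Put $\tau_n=1/\log(n+2)$. We write $M^+$ for the Moore–Penrose inverse of $M$. We write $M^\dagger$ for that inverse computed after the singular values not exceeding $\tau_n$ have been set to zero.

**Step 0.** Independently of each other and of the data, draw random test functions $\zeta_1,\dots,\zeta_{\bar m+1}$ on $\mathbb R^\ell$ and $\omega_1,\omega_2$ on $\mathbb R^3$. Put
$$\zeta=(1,\zeta_1,\dots,\zeta_{\bar m+1})^\top,\qquad \omega=\omega_1+\sqrt{-1}\,\omega_2,$$
$$Z_k^-=\zeta(Y_{k-\ell:k-1}),\qquad Z_k^+=\zeta(Y_{k+2:k+\ell+1}).$$

For $n\ge1$:

**Step S (stochastic approximation).** With gain $\gamma_n=1/n$, for $y,v\in I$ and $0\le j\le2\kappa-1$, update
$$\begin{aligned}\hat H_n(y,v)&=\hat H_{n-1}(y,v)+\gamma_n\big[K_{h_n}(y-Y_n)K_{h_n}(v-Y_{n+1})Z_n^-Z_n^{+\top}-\hat H_{n-1}(y,v)\big],\\ \hat g_{j,n}(y)&=\hat g_{j,n-1}(y)+\gamma_n\big[K_{h_n}(y-Y_n)\psi_j(Y_{n+1})Z_n^--\hat g_{j,n-1}(y)\big].\end{aligned}$$
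Since $\gamma_1=1$, the initial values play no role.

**Step R (restoration).** Compute
$$\hat L_n(y)=\int_{I^3}\hat H_n(y,v)\hat H_n(x,v)^\dagger\hat H_n(x,v')\hat H_n(y,v')^\dagger\,\omega(x,v,v')\,dx\,dv\,dv'. \tag{3.1}$$
Discard the eigenvalues of modulus at most $\tau_n$. Group the others into clusters by linking any two at distance at most $\tau_n$. Let $\hat\Pi_c(y)$ be the spectral projectors of the clusters, labelled so as to be continuous in $y$. Let $\hat w_c(y)$ be the real part of the first row of $\hat\Pi_c(y)$.

**Step E (estimation).** Put $\hat\mu_{c,j}(y)=\hat w_c(y)\hat g_{j,n}(y)$. Let $\hat m_c$ be the minimum over $y\in I$ of the number of singular values of $(\hat\mu_{c,a+b}(y))_{0\le a,b<\kappa}$ that exceed $\tau_n$. Put
$$\hat\Gamma_{c,t}(y)=(\hat\mu_{c,a+b+t}(y))_{0\le a,b<\hat m_c},\qquad t=0,1.$$
For each $c$, return the $\hat m_c$ curves given by the eigenvalues of $\hat\Gamma_{c,1}(y)\hat\Gamma_{c,0}(y)^{-1}$ in increasing order.

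If one of these operations is undefined, no curve is returned. Stage $n$ uses $n+2\ell+1$ observations. Steps R and E need only be run when an estimate is wanted.

For $\kappa=1$ the output is

$$\hat r_{c,n}(y)=\frac{\sum_{k\le n}K_{h_k}(y-Y_k)\,[\hat w_c(y)Z_k^-]\,Y_{k+1}}{\sum_{k\le n}K_{h_k}(y-Y_k)\,[\hat w_c(y)Z_k^-]} .$$

This is a recursive form of the complete-data estimator of [8], in which the signed weight $\hat w_c(y)Z_k^-$ restores the missing indicator of the regime.

The limits of the statistics in Step S are expressed through

$$P(y)=\int\zeta(x)f^{(\ell)}(x;y)\,dx,\qquad F(v)=\int\tilde f^{(\ell)}(v;x)\zeta(x)^\top dx .$$

They are

$$H(y,v)=P(y)D(y,v)F(v),\qquad g_j(y)=P(y)\,(r_1(y)^j,\dots,r_m(y)^j)^\top .$$

By (2.1), the first row of $P(y)$ is $f(y)$. Define $L(y)$ by (3.1), with $H$ and $H^+$ in place of $\hat H_n$ and $\hat H_n^\dagger$. For a twin class $c$, let $E_c$ be the coordinate projection of $\mathbb R^m$ onto $c$, and put $\Lambda_c(y)=\int_{I^3}\chi_i(y;\cdot)\,\omega$ for any $i\in c$.

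**Lemma 3.1.** *Assume E1–E3, R1 and M1. For almost every draw in Step 0, the following hold.*

*i) $H$ and the $g_j$ are in $\mathcal H^\beta$ on compact sets, and $H$ has constant rank on $I^2$.*

*ii) For every $y\in I$, the numbers $\Lambda_c(y)$ are distinct and nonzero. The matrix $L(y)$ is diagonalizable, and these numbers are its nonzero eigenvalues. Their spectral projectors $\Pi_c(y)$ are real. The functions $L$, $\Lambda_c$ and $\Pi_c$ are Lipschitz.*

*iii) The first row $w_c(y)$ of $\Pi_c(y)$ satisfies*
$$w_c(y)g_j(y)=\sum_{i\in c}f_i(y)r_i(y)^j=:\mu_{c,j}(y), \tag{3.2}$$
$$w_{c'}(y)P(y)E_c\mathbf 1=\mathbb 1_{\{c=c'\}}\,\mu_{c,0}(y). \tag{3.3}$$

### 3.2. Consistency, rate and asymptotic normality

Put $b_n=n^{-1}\sum_{k\le n}h_k^\beta$ and $r=(r_1,\dots,r_m)^\top$.

**Theorem 3.1.** *Assume E1–E3, R1, K1, S1 and M1–M2. The following statements hold for almost every draw in Step 0.*

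*i) Suppose $I$ is admissible. Almost surely, the algorithm returns exactly $m$ curves for all large $n$. After a relabelling that does not depend on $y$, they form a vector $\hat r_n$ with*
$$\sup_{y\in I}|\hat r_n(y)-r(y)|=O\Big(b_n+\sqrt{\frac{\log n}{nh_n}}\Big)\quad a.s.$$
*In particular, the choice $h_k=(\log(k+2)/(k+2))^{1/(2\beta+1)}$ gives*
$$\sup_{y\in I}|\hat r_n(y)-r(y)|=O\big((\log n/n)^{\beta/(2\beta+1)}\big)\quad a.s. \tag{3.4}$$

*ii) Suppose $I$ is admissible and $h_k=k^{-\alpha}$ with $1/(2\beta+1)\le\alpha<1/3$. For each $y\in I$, there are a positive definite matrix $\Sigma(y)$ and nonrandom vectors $\mathsf b_n(y)=O(b_n)$ such that*
$$\sqrt{nh_n}\,\big(\hat r_n(y)-r(y)-\mathsf b_n(y)\big)\ \xrightarrow{d}\ \mathcal N\Big(0,\frac{\int K^2}{1+\alpha}\,\Sigma(y)\Big).$$
*If $\alpha>1/(2\beta+1)$, the term $\mathsf b_n(y)$ can be omitted.*

*iii) If $I$ is not admissible, then almost surely the algorithm returns fewer than $m$ curves for all large $n$.*

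**Proof.** Fix a draw for which Lemma 3.1 holds. Bounds on random quantities are almost sure and uniform on $I$ or $I^2$.

*1. Step S.* The statistics $\hat H_n$ and $\hat g_{j,n}$ are averages of $n$ terms. By (2.2) and M1, their $k$-th terms have means $(K_{h_k}\otimes K_{h_k})*H$ and $K_{h_k}*g_j$. Taylor's formula, K1 and Lemma 3.1 i) give

$$\mathbb E\hat H_n-H=O(b_n),\qquad \mathbb E\hat g_{j,n}-g_j=O(b_n). \tag{3.5}$$

Put $\Delta_n=\hat H_n-H$ and $\delta_n=b_n+\sqrt{\log n/(nh_n^2)}$. By Lemma 2.3, both $\Delta_n$ and $\hat g_{j,n}-g_j$ are $O(\delta_n)$. Since $\delta_n$ decreases polynomially, $\delta_n=o(\tau_n)$.

*2. Step R.* The rank of $H$ is constant, so its nonzero singular values are at least $3\sigma$ on $I^2$, for some $\sigma>0$. Let $\varphi(z)=1/z$ for $\operatorname{Re}z>2\sigma^2$, and $\varphi(z)=0$ for $\operatorname{Re}z<2\sigma^2$.

A real matrix $M$ within distance $\sigma$ of the compact set $H(I^2)$ has no singular value in $(\sigma,2\sigma)$. By the holomorphic functional calculus, $M\mapsto\varphi(M^\top M)M^\top$ is smooth on this neighbourhood. It sends $H$ to $H^+$, and it sends $\hat H_n$ to $\hat H_n^\dagger$ as soon as $\|\Delta_n\|\le\tau_n<\sigma$. For large $n$, the matrix product in (3.1) is therefore a fixed smooth function of four values of $\hat H_n$. In particular, $\hat L_n$ is continuous and $\hat L_n-L=O(\delta_n)$.

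By Lemma 3.1 ii) and compactness, the points $0$ and $\Lambda_c(y)$ are separated uniformly in $y$. Also, $\|(z-L(y))^{-1}\|$ is at most $C$ divided by the distance from $z$ to these points. Hence every eigenvalue of $\hat L_n(y)$ lies within $O(\delta_n)$ of one of them.

Take a circle of small fixed radius around $\Lambda_c(y)$. The Riesz projector for this circle is a smooth function of the matrix near $L(y)$. At $\hat L_n(y)$ it equals $\Pi_c(y)+O(\delta_n)\ne0$, so the circle contains an eigenvalue of $\hat L_n(y)$.

Since $\delta_n=o(\tau_n)$ and $\tau_n\to0$, the clusters of Step R are eventually the sets of eigenvalues inside these circles. Their projectors are continuous in $y$ and pairwise distinct. As $I$ is connected, their continuous labelling is unique up to one permutation. We may thus index the clusters by the twin classes. Then (3.2) gives $\hat\mu_{c,j}-\mu_{c,j}=O(\delta_n)$.

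*3. Step E.* For $d\le\kappa$, let $V=(r_i(y)^a)_{0\le a<d,\ i\in c}$. By (3.2),

$$(\mu_{c,a+b+t}(y))_{0\le a,b<d}=V\operatorname{diag}\big(f_i(y)r_i(y)^t\big)_{i\in c}V^\top,\qquad t=0,1. \tag{3.6}$$

For $d=\kappa$ and $t=0$, this matrix has rank $\min(\kappa,\#\{r_i(y):i\in c\})$. Let $m_c$ be the minimum of this rank over $I$. The $m_c$-th singular value is bounded away from zero on $I$, and all later ones vanish at some point of $I$. Hence $\hat m_c=m_c$ for large $n$. We have $\sum_cm_c\le m$, with equality exactly when $I$ is admissible. This proves iii).

Assume from now on that $I$ is admissible. For $d=|c|$, the Vandermonde matrix $V$ is invertible. The matrices $\Gamma_{c,t}$ in (3.6) then satisfy
$$\Gamma_{c,1}\Gamma_{c,0}^{-1}=V\operatorname{diag}(r_i(y))_{i\in c}V^{-1}.$$
These eigenvalues are real and simple, so they are smooth functions of the moments. Their order is the same at every $y\in I$.

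It follows that, for large $n$, the algorithm returns $m$ curves, and after relabelling

$$\hat r_n(y)=\Theta\big(\hat L_n(y),(\hat g_{j,n}(y))_j\big),\qquad r(y)=\Theta\big(L(y),(g_j(y))_j\big).$$

Here $\Theta$ forms the Riesz projectors, then the moments, then the eigenvalues. Cover $I$ by finitely many compact subintervals on each of which the circles can be held fixed. On each of them, $\Theta$ is a single smooth map on a neighbourhood of the true arguments. Its derivative at the true arguments does not depend on the choice of circles, and is Lipschitz in $y$.

*4. The rate.* Expand $\Theta$ and the integrand of (3.1) to first order. Two of the four factors in (3.1) have first argument $y$, and two have first argument $x$. In each linear term, integrate out the variables that do not occur in $\Delta_n$. This gives

$$\begin{aligned}\hat r_n(y)-r(y)={}&\int_I\mathcal A(y,v)[\Delta_n(y,v)]\,dv+\sum_j\mathcal C_j(y)\,(\hat g_{j,n}-g_j)(y)\\&+\int_{I^2}\mathcal B(y,x,v)[\Delta_n(x,v)]\,dx\,dv+O(\delta_n^2).\end{aligned} \tag{3.7}$$

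The coefficients $\mathcal A$, $\mathcal B$ and $\mathcal C_j=\partial\Theta/\partial g_j$ are nonrandom linear maps into $\mathbb R^m$. They are bounded, measurable, and Lipschitz in $y$ uniformly in their other arguments. Define

$$\begin{aligned}\eta_h(x,v,x')&=\int_I\mathcal A(y,u)[\zeta(x)\zeta(x')^\top]\,K_h(u-v)\,du+\sum_j\psi_j(v)\,\mathcal C_j(y)\zeta(x),\\ T_k&=K_{h_k}(y-Y_k)\,\eta_{h_k}(Y_{k-\ell:k-1},Y_{k+1},Y_{k+2:k+\ell+1}),\\ T_k'&=\int_{I^2}\mathcal B(y,x,v)[Z_k^-Z_k^{+\top}]\,K_{h_k}(x-Y_k)K_{h_k}(v-Y_{k+1})\,dx\,dv .\end{aligned}$$

Let $\mathsf b_n(y)$ be the expectation of the linear part of (3.7). It is $O(b_n)$ by (3.5). Then

$$\hat r_n(y)-r(y)-\mathsf b_n(y)=\frac1n\sum_{k\le n}(T_k-\mathbb ET_k)+\frac1n\sum_{k\le n}(T_k'-\mathbb ET_k')+O(\delta_n^2). \tag{3.8}$$

Since $\int|K_h|=\int|K|$, we have $|T_k|\le C|K_{h_k}(y-Y_k)|R_k$ and $|T'_k|\le C$. Apply Lemma 2.3 to each coordinate. The first average in (3.8) is $O(\sqrt{\log n/(nh_n)})$, and the second is $O(\sqrt{\log^3n/n})$.

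By S1, $\log n=O(nh_n^3)$. Therefore $\delta_n^2=O(b_n+\sqrt{\log n/(nh_n)})$, which proves the first bound in i). For $\alpha=1/(2\beta+1)$ we have $\alpha\beta<1$, so $b_n=O(h_n^\beta)$, and (3.4) follows.

*5. The limit law.* Under the assumptions of ii), $\sqrt{nh_n}\,b_n$ is bounded, and it tends to zero if $\alpha>1/(2\beta+1)$. Also $\log n/\sqrt{nh_n^3}\to0$. After multiplication by $\sqrt{nh_n}$, only the first average in (3.8) remains.

By Lebesgue's differentiation theorem, as $h\to0$ the function $\eta_h$ converges almost everywhere to

$$\eta(x,v,x')=\mathbb 1_I(v)\,\mathcal A(y,v)[\zeta(x)\zeta(x')^\top]+\sum_j\psi_j(v)\,\mathcal C_j(y)\zeta(x).$$

Moreover $|\eta_h|\le C(1+|v|^{2\kappa-1})$. By Scheffé's lemma, $p(\cdot,y',\cdot,\cdot)\to p(\cdot,y,\cdot,\cdot)$ in $L^1$ as $y'\to y$. Condition M2, with $s>2$, makes the contribution of large $|v|$ to the second moments uniformly small. Hence

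$$h_k\,\mathbb E\,T_kT_k^\top\to\Big(\int K^2\Big)\Sigma(y),\qquad \Sigma(y):=\int\eta\eta^\top p(x,y,v,x')\,dx\,dv\,dx'. \tag{3.9}$$

Split $\{1,\dots,n\}$ into alternating long blocks of length $\lceil\log^3n\rceil$ and short blocks of length $\lceil\log^2n\rceil$. Consider the block sums of $\sqrt{h_n/n}\,(T_k-\mathbb ET_k)$. By (B), each of the two families can be replaced by independent copies, with total variation error $o(1)$. For these copies, (2.4) gives the following.

- The short blocks have total variance $O(1/\log n)$, so they are negligible.
- The long blocks have total covariance $(h_n/n)\sum_{k\le n}\mathbb ET_kT_k^\top+O(1/\log n+h_n\log^3n)$. This tends to $(\int K^2)\Sigma(y)/(1+\alpha)$, by (3.9) and because $(h_n/n)\sum_{k\le n}h_k^{-1}\to1/(1+\alpha)$.
- By Minkowski's inequality, the $s$-th absolute moments of the long blocks sum to $O\big((\log n)^{3(s-1)}(nh_n)^{1-s/2}\big)=o(1)$.

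Lyapunov's theorem now gives the stated limit.

*6. Nondegeneracy.* Suppose that $t^\top\Sigma(y)t=0$. Since $p>0$, we have $t^\top\eta=0$ almost everywhere. For $v\notin I$, this is a polynomial identity in $v$, and the $\psi_j$ have distinct degrees. So $t^\top\mathcal C_j(y)\zeta(x)=0$ for almost all $x$. Therefore $t^\top\mathcal C_j(y)P(y)=0$ for each $j$.

By (3.3), moving $g_j$ in the direction $P(y)E_c\mathbf 1$ changes $\mu_{c,j}$ at a nonzero speed and changes no other moment. Thus $t^\top$ annihilates the differential of the map from moments to eigenvalues. That map has a smooth right inverse, namely (3.2) with the $f_i(y)$ held fixed. Its differential is therefore onto, and $t=0$. ∎

When $m$ is known, part iii) allows the interval to be chosen from the data.

**Corollary 3.1.** *Consider model (1.1) under E1–E3 and R1, with $m$ known and pairwise distinct functions $r_i$. Let $s>2+1/\beta$, and assume one of the following.*

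*a) (Known noise.) The moments of $e_1$ up to order $2m-1$ are known, and $\mathbb E|e_1|^{(2m-1)s}<\infty$. Take $\kappa=m$.*

*b) (Unknown noise.) $\mathbb E|e_1|^s<\infty$. Either every two curves meet somewhere, or the hypotheses of Proposition 2.1 ii) hold and no two curves differ by a constant. Take $\kappa=1$.*

*Use a kernel satisfying K1 and the bandwidths of (3.4). Given a compact set $\mathcal K$, take the smallest integer $N\le n$ such that $[-N,N]\supseteq\mathcal K$ and the algorithm returns $m$ curves on $[-N,N]$. The resulting estimator satisfies (3.4) on $\mathcal K$.*

**Proof.** By Proposition 2.1, there is a first admissible interval $[-N,N]$ containing $\mathcal K$. By Theorem 3.1 i) and iii), it is almost surely the one selected for all large $n$. ∎

### 3.3. Optimality

The next result shows that the $O$ in (3.4) cannot be replaced by $o$, even with complete data. It adapts the bound of Stone [21], using a prior over infinitely many scales as in [12, Chapter 3].

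**Proposition 3.1.** *Consider (1.1) with standard Gaussian noise and an invertible $A$ with positive entries. Let $r_1^0,r_2,\dots,r_m$ be bounded and locally in $\mathcal H^\beta$. Let $\tilde r_n$ be any estimators based on $(X_{0:n},Y_{0:n})$, and let $\epsilon>0$. There is a function $\phi$ supported in $I$, with $\|\phi\|_{\beta,J}\le\epsilon$, such that under $r_1=r_1^0+\phi$,*
$$\mathbb P\Big(\limsup_{n\to\infty}\,(n/\log n)^{\beta/(2\beta+1)}\sup_I|\tilde r_n-r_1|>0\Big)\ge\frac12 .$$

These models satisfy E1 by Doeblin's condition. If no two of the base curves differ by a constant on $I$ and $\epsilon$ is small, then $I$ is admissible with $\kappa=1$ (see Example 4.1). Allowing relabelling does not help in that case, because one can take for $\tilde r_n$ the estimated curve nearest to $r_1^0$.

**Remark 3.1.** Theorem 3.1 concerns a fixed model with known smoothness. We do not claim that its constants stay bounded near a singular $A$ or near a pair of twins, nor that $\Sigma(y)$ is the smallest possible covariance. Model (1.1) with twins and unknown noise moments is not covered.

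## 4. Examples

**Example 4.1 (crossing curves).** For Gaussian noise with variance $\sigma^2$, the only term of $\log(q_i/q_j)$ involving both variables is $v(r_i(y)-r_j(y))/\sigma^2$. So twins on $I$ are exactly the pairs of curves that are parallel on $I$. The simulations of [8] use
$$r_1(y)=0.7y+2e^{-10y^2},\qquad r_2(y)=\frac2{1+e^{10y}}-1,\qquad a_{11}=a_{22}=0.98 .$$
These curves cross, and their difference is analytic and nonconstant. Every interval is admissible with $\kappa=1$, and Theorem 3.1 applies for every $\beta\ge1$ without knowledge of the noise.

**Example 4.2 (switching volatility).** Let $Y_k=r_{X_k}(Y_{k-1})+\sigma_{X_k}(Y_{k-1})e_k$ with Gaussian $e_k$. Two regimes are twins on $I$ exactly when both $\sigma_i^{-2}-\sigma_j^{-2}$ and $r_i\sigma_i^{-2}-r_j\sigma_j^{-2}$ are constant on $I$. Admissibility can thus hold even when $r_i=r_j$ everywhere.

**Example 4.3 (E3 cannot be dropped).** Take $m=2$, all $a_{ij}=1/2$, and standard Gaussian noise. Let $\phi_1,\phi_2$ be nonzero smooth functions with disjoint supports in $I$. The pairs $(r_1,r_2)=(\phi_1+\phi_2,0)$ and $(\phi_1,\phi_2)$ make $Y$ a Markov chain with the same kernel. Both models satisfy all our conditions except E3, and no estimator is consistent for both.

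**Example 4.4 (twins cannot be allowed for unrestricted $q_i$).** Take $m=2$, $a_{11}=a_{22}=2/3$, standard Gaussian noise, and
$$r_1=\rho+\tfrac12,\qquad r_2=\rho-\tfrac12,\qquad \rho(y)=\log\frac{2e^y+1}{e^y+2}.$$

Suppose that, given $Y_{0:k}$, the odds of $X_k=1$ are $e^{Y_k}$. Then the odds of $X_{k+1}=1$ are $e^{\rho(Y_k)}$. The likelihood ratio of $Y_{k+1}$ is $e^{Y_{k+1}-\rho(Y_k)}$, so the updated odds are $e^{Y_{k+1}}$. If the odds have this form at time $0$, then $Y$ is a Markov chain with kernel
$$q(y,v)=\frac{e^{\rho(y)}\Phi(v-r_1(y))+\Phi(v-r_2(y))}{1+e^{\rho(y)}} .$$
Drawing $Y_0$ from the invariant law of $q$ makes $(X,Y)$ stationary.

The one-regime model with kernel $q$ has the same observed law and a different regression function. Some information on the noise is therefore needed when twins are allowed. Here $U(y)$ has dimension one, so $H$ has rank one although $m=2$. Corollary 3.1 a) nevertheless recovers both curves at the rate (3.4).

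## Appendix A. Proof of technical results

**Proof of Lemma 2.1.** Let $U_t(y)=\operatorname{span}_xf^{(t)}(x;y)$. By definition,

$$U_{t+1}(v)=\operatorname{span}\bigcup_{y\in\mathbb R}U_t(y)D(y,v)A. \tag{A.1}$$

Equation (2.1) gives $U_0(v)\subseteq U_1(v)$. By induction, $U_t(v)\subseteq U_{t+1}(v)$ for all $t$ and $v$.

Let $d_t=\max_y\dim U_t(y)$. Every matrix $D(y,v)A$ is invertible, so for all $v$,
$$d_t\le\dim U_{t+1}(v)\le\dim U_{t+2}(v)\le d_{t+2}.$$
The $m+1$ integers $d_0\le d_2\le\dots\le d_{2m}$ lie in $\{1,\dots,m\}$. Hence $d_t=d_{t+2}$ for some $t\le2m-2$. For this $t$ we have $U_{t+1}(v)=U_{t+2}(v)$ for all $v$, with constant dimension. By (A.1), all later spaces are the same, so $U=U_\ell=U_{\ell+1}$.

The inclusion $U(y)D(y,v)A\subseteq U(v)$ is now between spaces of equal dimension, so it is an equality.

The proof for $\tilde U$ is the same, starting from $\mathbf 1=\int AD(y,v)\mathbf 1\,dv$. ∎

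**Proof of Lemma 2.2.** We use a covering argument of Bulinskaya type [5]. The case of dimension zero is trivial. Otherwise, near each point of $I$, a fixed finite set of the $u_j$ is a basis of $S(y)$. Hence
$$\mathcal T=\{(y,z):y\in I,\ z\in S(y),\ |z|=1\}$$
is compact. The continuous positive function $\max_j2^{-j}|z\cdot u_j(y)|$ is at least some $\delta>0$ on $\mathcal T$.

Put $G_t(y,z)=\sum_j2^{-j}\xi_{tj}\,z\cdot u_j(y)$. At each point of $\mathcal T$, these $d+1$ variables are independent, with densities bounded by $1/(2\delta)$. As functions of $(y,z)$, they have a nonrandom Lipschitz constant.

If the conclusion fails, the $G_t$ have a common zero in $\mathcal T$. They are then all at most $C\epsilon$ in absolute value at some point of an $\epsilon$-net of $\mathcal T$. Since $\mathcal T\subset I\times\mathbb S^{d-1}$, there is such a net with $O(\epsilon^{-d})$ points. The probability of failure is thus $O(\epsilon^{-d}\epsilon^{d+1})$ for every small $\epsilon$, so it is zero. ∎

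**Proof of Proposition 2.1.** For each pair with $\chi_i\not\equiv\chi_j$ on $\mathbb R^4$, choose a point where they differ. Let $I_0$ contain the coordinates of all these points. Twins on $I\supseteq I_0$ then satisfy $q_i(y,v)=a(y)b(v)q_j(y,v)$ on all of $\mathbb R^2$, for some positive functions $a$ and $b$.

i) If $r_i(y_0)=r_j(y_0)$, then $b$ is constant. Integrating in $v$ gives $q_i=q_j$. Hence $r_i=r_j$, a contradiction.

ii) Let $\varphi=(\log\Phi)''$. It is not identically zero, because $\Phi$ is integrable. The mixed derivative of $\log(q_i/q_j)$ vanishes, so
$$r_i'(y)\,\varphi(v-r_i(y))=r_j'(y)\,\varphi(v-r_j(y)).$$
Suppose that $\delta=r_i-r_j$ is not constant, and take an interval on which $\delta'\ne0$. Neither $r_i'$ nor $r_j'$ vanishes there, since otherwise both would. On this interval,
$$\varphi(\cdot+\delta(y))=\frac{r_i'(y)}{r_j'(y)}\,\varphi .$$

The shifts that multiply $\varphi$ by a nonzero constant form a subgroup of $\mathbb R$. This subgroup contains an interval, so it is $\mathbb R$. Thus $\varphi$ has no zero, and $\varphi/\varphi(0)$ is continuous and multiplicative. It follows that $\varphi(u)=\varphi(0)e^{\lambda u}$, with $\lambda\ne0$ because $r_i'\ne r_j'$. This is the excluded log-gamma form. ∎

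**Proof of Lemma 2.3.** Let $\mathcal G_k=\sigma(X_j,Y_j:j\le k)$. By R1, the $q_i$ are bounded on $\mathbb R\times J$. Together with M2, this gives, for $y\in I$ and $1\le a\le s$,

$$\mathbb E\big(|K_h(y-Y_k)|^a\mid\mathcal G_{k-1}\big)\le Ch^{1-a},\qquad \mathbb E(R_k^a\mid\mathcal G_k)\le C .$$

Successive conditioning yields (2.4). For adjacent indices, we also use that $R_{k-1}\le C$ on $\{Y_k\in J\}$.

In case iii), the same argument gives $\mathbb ET_k^2\le Ch_n^{-2}$ and $\mathbb E|T_jT_k|\le Ch_n^{-1}$ for $j<k\le n$. Here, if $k=j+1$, we bound one of the two kernels involving $Y_k$ by $C/h_n$.

The sequence $R_k$ is stationary with a finite $s$-th moment. By the Borel–Cantelli lemma, almost surely $\max_{k\le n}R_k\le n^{1/s}$ for all large $n$. The Lipschitz assumption then reduces the supremum to a grid of polynomial size, with error $O(1/n)$. In case ii), we may also replace $T_k$ by $T_k\mathbb 1_{\{R_k\le n^{1/s}\}}$. This changes its mean by $O(n^{-(s-1)/s})=o(n^{-1/2})$.

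In cases i), ii) and iii) respectively, take
$$(M_n,V_n)=C\,(1,\ \log^2n),\qquad C\,(n^{1/s}h_n^{-1},\ h_n^{-1}),\qquad C\,(h_n^{-2},\ h_n^{-2}).$$
For large $n$ and distinct $j,k\le n$, we have
$$|T_k|\le M_n,\qquad \mathbb ET_k^2\le V_n,\qquad \mathbb E|T_jT_k|\le \frac{V_n}{\log^2n},\qquad M_n\log^3n\le\sqrt{nV_n}.$$
In case ii), the last inequality uses $s>2/(1-\alpha)$.

Cut $\{1,\dots,n\}$ into consecutive blocks of length $\lceil\log^2n\rceil$, the last possibly shorter. A centered block sum is $O(M_n\log^2n)$, and its variance is at most $2V_n$ times the length of the block. Apply (B) and Bernstein's inequality separately to the odd and even blocks. For each fixed $\lambda$ and all large $n$,

$$\mathbb P\Big(\Big|\sum_{k\le n}(T_k-\mathbb ET_k)\Big|>\lambda\sqrt{nV_n\log n}\Big)\le4n^{-\lambda^2/C}+Cn\varrho^{\log^2n},$$

where $C$ does not depend on $\lambda$. For large $\lambda$, this bound is summable over the grid and over $n$. The Borel–Cantelli lemma completes the proof. ∎

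**Proof of Lemma 3.1.** *Smoothness.* Let $|\phi|\le1$ be measurable on $\mathbb R^\ell$. In $\int\phi(x)f^{(\ell)}(x;y)\,dx$, the variable $y$ appears only in the factor $D(x_\ell,y)$, which is integrated against a finite measure. In $\int\phi(x)\tilde f^{(\ell)}(y;x)\,dx$, it appears only in $D(y,x_1)$, which is integrated against a bounded function of $x_1$.

By the two bounds in R1, both integrals are bounded in $\mathcal H^\beta$ on each compact interval, uniformly in $\phi$. This gives the smoothness of $P$, $F$, $H$ and $g_j$.

*The random draw.* Take $\phi=\mathbb 1_{B_j}$. By continuity in $x$, the resulting integrals span $U(y)$ and $\tilde U(y)$. Lemmas 2.1 and 2.2 show that, almost surely, for every $y\in I$ the row space of $P(y)$ is $U(y)$ and the column space of $F(y)$ is $\tilde U(y)$.

Next apply Lemma 2.2 with $d=1$ to $u_j(y)=\int_{B_j\cap I^3}\chi_i(y;\cdot)$. Apply it also with $\chi_i-\chi_{i'}$ in place of $\chi_i$, for each pair that are not twins. These families span $\mathbb R$ at every $y$, by positivity and by (2.3). The two random combinations in Lemma 2.2 are the real and imaginary parts of the integral against $\omega$. So, almost surely, the $\Lambda_c(y)$ are nonzero and distinct for every $y\in I$.

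*Constant rank.* Put $W(y)=A^{-1}\tilde U(y)$. By Lemma 2.1, $W(y)=D(y,v)\tilde U(v)$ for every real $v$. For $y,v\in I$, it follows that
$$\operatorname{range}H(y,v)=P(y)W(y),\qquad \ker H(y,v)=\{z:\ U(v)A^{-1}F(v)z=\{0\}\}.$$
The range does not depend on $v$, and the kernel does not depend on $y$. So the rank is constant, which completes i). It also follows that $H^+$ and $L$ are Lipschitz.

*Diagonalization.* Let $x,y,v'\in I$ and $u\in W(y)$. Write $u=D(y,v')F(v')z$, so that $P(y)u=H(y,v')z$. The vector $H(y,v')^+H(y,v')z-z$ lies in $\ker H(y,v')=\ker H(x,v')$. Therefore
$$H(x,v')H(y,v')^+P(y)u=H(x,v')z=P(x)u',$$
where $u'=D(x,v')D(y,v')^{-1}u\in W(x)$.

Apply this identity again to $u'$, with $x$ and $y$ exchanged and $v$ in place of $v'$. We obtain

$$H(y,v)H(x,v)^+H(x,v')H(y,v')^+P(y)u=P(y)\operatorname{diag}\big(\chi_i(y;x,v,v')\big)u,$$

and $\operatorname{diag}(\chi_i)u\in W(y)$.

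Put $\Lambda(y)=\sum_c\Lambda_c(y)E_c$. Integrating against $\omega$ shows that $L(y)P(y)u=P(y)\Lambda(y)u$, and that $\Lambda(y)$ preserves the complexification of $W(y)$. Each $E_c$ is real and is a polynomial in $\Lambda(y)$, so it preserves $W(y)$.

Consequently, $L(y)$ acts as the scalar $\Lambda_c(y)$ on the real space $P(y)E_cW(y)$. These spaces sum to $P(y)W(y)$. On the orthogonal complement of $P(y)W(y)$, every $H(y,v')^+$ vanishes, and so does $L(y)$. Thus $L(y)$ is diagonalizable with real projectors, and

$$\Pi_c(y)P(y)u=P(y)E_cu,\qquad u\in W(y). \tag{A.2}$$

*The moments.* The space $W(y)$ contains $D(y,v)\mathbf 1$ for all real $v$. Integrating against $\psi_j(v)$ and using M1 shows that it contains $(r_i(y)^j)_{i\le m}$. In particular it contains $\mathbf 1$, and hence each $E_c\mathbf 1$. Taking first coordinates in (A.2) gives (3.2) and (3.3).

Since $\mu_{c,0}(y)>0$, no $\Pi_c(y)$ is zero, so each $\Lambda_c(y)$ is an eigenvalue. The $\Lambda_c$ are Lipschitz by E2 and R1. Finally, the formula
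$$\Pi_c=\frac{L}{\Lambda_c}\prod_{c'\ne c}\frac{L-\Lambda_{c'}}{\Lambda_c-\Lambda_{c'}}$$
shows that $\Pi_c$ is Lipschitz. ∎

**Proof of Proposition 3.1.** Choose disjoint intervals $I_1,I_2,\dots\subset I$, and put $\varepsilon_j=(\log n_j/n_j)^{1/(2\beta+1)}$. Take $n_j\uparrow\infty$ fast enough that $I_j$ contains $N_j\ge\varepsilon_j^{-1/2}$ disjoint intervals $[y_{j,t},y_{j,t}+\varepsilon_j]$. Let $\phi_0\ge0$ be smooth, supported in $[1/4,3/4]$, with maximum $1$.

Draw independent $\vartheta_j$ uniformly from $\{1,\dots,N_j\}$, and set
$$\phi(y)=\lambda\sum_j\varepsilon_j^\beta\,\phi_0\big((y-y_{j,\vartheta_j})/\varepsilon_j\big).$$
The supports are disjoint, so $\|\phi\|_{\beta,J}\le C\lambda\le\epsilon$ for small $\lambda$.

Fix $j$, and condition on all the other coordinates of $\vartheta$. Consider the reference law under which $X$ is unchanged, $Y_0$ is an independent standard Gaussian variable, and the $j$-th bump is removed from $r_1$.

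Under each of the $N_j$ candidates, $Y_0$ given $X_0$ is a mixture of unit-variance Gaussian laws with bounded means. By convexity, the initial observation contributes at most $C$ to the Kullback–Leibler divergence from the reference law. The density of $Y_k$ is at most $1$, so each transition contributes at most $\lambda^2\varepsilon_j^{2\beta+1}$. At sample size $n_j$, the divergence is therefore at most $C+\lambda^2\log n_j$.

The candidates are at mutual uniform distance $\lambda\varepsilon_j^\beta$. By Fano's inequality, under the joint law of $\vartheta$ and the data,
$$\mathbb P\Big(\sup_I|\tilde r_{n_j}-r_1|\ge\tfrac12\lambda\varepsilon_j^\beta\Big)\ge1-\frac{C+\lambda^2\log n_j+\log2}{\log N_j}\ge\frac12$$
for small $\lambda$ and all large $j$. By the reverse Fatou lemma, these events occur infinitely often with probability at least $1/2$. By Fubini's theorem, the same holds for some fixed value of $\vartheta$. ∎
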